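\documentclass[fleqn]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\title{Near-minimal Faber--Walsh polynomials\\ for unions of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
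The Faber--Walsh polynomials of a compact set with $N$ components depend on the
order in which the foci of its lemniscatic domain are used. We construct an
order for which, if the components are convex and none is a point, the
Faber--Walsh polynomial of every degree has norm at most $C_N$ times that of
the Chebyshev polynomial. The constant $C_N$ does not depend on the shapes,
sizes or distances of the components, and it cannot be smaller than $2^{N-1}$.
For two real intervals we give an explicit order with constant $42$. We also
show that the standard order admits no such bound, even for two convex
components.
\end{abstract}

\section{Introduction}

On a convex compact set $E \subset \C$ of logarithmic capacity $\mu>0$, the
monic Faber polynomial of degree $k$ has maximum norm at most $2\mu^k$;
see~\cite{KP1967,Pommerenke1965}. The smallest norm $t_k(E)$ of a monic
polynomial of degree $k$, attained by the Chebyshev polynomial, is at least
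$\mu^k$. Replacing Chebyshev polynomials by Faber polynomials thus costs at
most a factor $2$, whatever the degree and the shape of the convex set.

Walsh extended Faber's construction to sets with several components, using a
conformal map onto a lemniscatic domain~\cite{Walsh1956,Walsh1958}. His
polynomials $b_k$ involve a choice, namely a sequence in which each focus of
the lemniscatic domain occurs with a prescribed frequency. S\`ete and
Liesen~\cite{SeteLiesen} proved that for every such sequence they are optimal
in the sense of $k$th roots; see also~\cite{Sete2013}. For two intervals of
equal length and alternating foci they identified $b_{2k}$ with the Chebyshev
polynomial. For unequal intervals they observed jumps in the computed norms,
which they traced to repetitions in the sequence. Later work has addressed the
computation of Walsh's map~\cite{SchiefermayrSete} and applications of the
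polynomials~\cite{ChoiLim}. To our knowledge, it has not been asked how the
sequence should be chosen.

Much more is known about the numbers $t_k(E)$. Widom~\cite{Widom1969} found
their asymptotics for a fixed system of smooth Jordan curves.
Andrievskii~\cite{Andrievskii2016,Andrievskii2017} estimated $t_k(E)/\mu^k$ for
less regular sets, in part by polynomials of Faber type, and Christiansen,
Simon and Zinchenko~\cite{CSZ2017} bounded this quotient for real sets in terms
of the critical values of the Green's function. For a single curve or arc,
weighted Faber polynomials have recently led to exact
asymptotics~\cite{BERW2026,MRW2025}. For disconnected sets, bounds on
$t_k(E)/\mu^k$ must depend on the geometry, since already $t_1(E)/\mu$ is
arbitrarily large for two small disks. A comparison of $b_k$ with the Chebyshev
polynomial that is uniform in the set therefore cannot go through $\mu^k$.

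Here we ask whether such a uniform comparison holds for a suitable sequence,
and we show that it does. For every union $E$ of $N \ge 2$ disjoint convex
compact sets, none a point, we construct one sequence such that
\begin{equation}\label{eqn:intro}
t_k(E) \le \norm{b_k}_E \le C_N \, t_k(E) \quad \text{for all } k \ge 1,
\end{equation}
where $C_N$ depends only on $N$. The best such constant lies between $2^{N-1}$
and $e^{cN^3}$, with $c$ absolute. We have not determined its exact growth. For
two real intervals, \eqref{eqn:intro} holds with the constant $42$ if one
additional term is placed in front of the sequence used in~\cite{SeteLiesen}.
All our results concern monic polynomials, and not polynomials normalized at a
finite point.

Section~\ref{sect:FW} fixes the notation. In Section~\ref{sect:order} we
construct the sequence and prove an estimate in the lemniscatic domain, which
we carry over to $E$ in Section~\ref{sect:norm}. Section~\ref{sect:two} treats
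sets with two components. The examples in Section~\ref{sect:examples} show that
simpler sequences fail, and they give the lower bounds for $C_N$.

\section{Lemniscatic maps and Faber--Walsh polynomials}\label{sect:FW}

Throughout, $E$ is the union of $N \ge 2$ pairwise disjoint compact connected
sets, each with connected complement and none a single point, and
$\cK = \widehat{\C} \setminus E$. The letter $c$ denotes absolute constants,
not always the same.

\begin{theorem}[{\cite{Walsh1956}; see also~\cite[Theorem~2.1]{SeteLiesen}}]
\label{thm:walsh}
There are distinct points $a_1,\dots,a_N \in \C$, exponents
$m_1,\dots,m_N>0$ with sum $1$, and a conformal map $\Phi$ of $\cK$ onto
\begin{equation*}
\cL = \{ w \in \widehat{\C} : \abs{U(w)} > \mu \}, \quad
U(w) = \prod_{j=1}^N (w-a_j)^{m_j}, \quad \mu = \capa(E),
\end{equation*}
such that $\Phi(z) = z + \cO(1/z)$ at infinity. Both $\cL$ and $\Phi$ are
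unique.
\end{theorem}

We write $\psi = \Phi^{-1}$ and $L = \widehat{\C} \setminus \cL$. The set $L$
has $N$ components $L_1,\dots,L_N$, bounded by analytic Jordan curves, and the
\emph{focus} $a_j$ is an interior point of $L_j$.

Let $(\alpha_k)_{k=1}^\infty$ be a sequence of foci, and let $N_{k,j}$ count
the occurrences of $a_j$ among its first $k$ terms. The sequence is
\emph{admissible} if the numbers $N_{k,j}-km_j$ are bounded. With
$u_k(w) = \prod_{j=1}^N (w-a_j)^{N_{k,j}}$, the \emph{Faber--Walsh
polynomials} for $E$ and this sequence are
\begin{equation}\label{eqn:bk}
b_k(z) = \frac{1}{2\pi i} \int_{\abs{\zeta-z}=R}
\frac{u_k(\Phi(\zeta))}{\zeta-z} \, d\zeta,
\end{equation}
where the circle encloses $E$; see~\cite{SeteLiesen,Walsh1958}. They are monic
of degree $k$.

Let $T_k$ be the Chebyshev polynomial of $E$, so that
$t_k(E) = \norm{T_k}_E$. We use three standard facts~\cite[Chapter~5]{Ransford}:
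the bound $t_k(E) \ge \mu^k$, the bound $\diam(X) \le 4\capa(X)$ for a
continuum $X$, and the Bernstein--Walsh inequality
\begin{equation}\label{eqn:BW}
\abs{T_k(\psi(w))} \le t_k(E) \, (\abs{U(w)}/\mu)^k, \quad w \in \cL \cap \C.
\end{equation}
Convexity will enter only through the following quantity.

\begin{definition}
For $z \in E$ let $\cN(z,\vartheta)$ be the number of components of
$\{ r>0 : z+re^{i\vartheta} \notin E \}$. We put
\begin{equation*}
\nu(E) = \sup_{z \in E} \frac{1}{2\pi} \int_0^{2\pi} \cN(z,\vartheta) \,
d\vartheta \in [1,\infty].
\end{equation*}
\end{definition}

If all components of $E$ are convex, then $\nu(E) \le N$. If $E \subset \R$,
then $\nu(E)=1$.

\section{On the order of the foci}\label{sect:order}

The aim of this section is the following estimate, which needs no further
assumption on $E$.

\begin{theorem}\label{thm:order}
There is an admissible sequence, constructed from $\cL$ alone, such that for
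all $k \ge 1$
\begin{equation*}
\sum_{j=1}^N \abs{N_{k,j}-km_j} \le 6N \quad \text{and} \quad
\norm{u_k}_L \le e^{23N^3} \, t_k(E).
\end{equation*}
\end{theorem}

We group the components of $L$ into widely separated clusters. Between the
clusters we use a greedy rule in the manner of Leja~\cite{Leja1957}. This is
suggested by the ultrametric case, where greedy orderings are optimal in all
degrees at once; see Bhargava~\cite{Bhargava1997}. Within a cluster we use
Adams's method of apportionment~\cite{BalinskiYoung}.

Put $S = e^{4N}$ and $Q = 4(S+2)^{N-1}$. Starting with $L_1,\dots,L_N$, replace
two sets $K$, $K'$ by their union whenever
$\dist(K,K') < S \max\{\diam K, \diam K'\}$. The process ends with
\emph{clusters} $K_p$, whose diameters $R_p$ satisfy
\begin{equation}\label{eqn:separation}
\dist(K_p,K_q) \ge S \max\{R_p,R_q\}, \quad p \ne q.
\end{equation}
Each union has diameter at most $S+2$ times the larger of the two diameters.
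Hence $R_p \le (S+2)^{N-1} \diam L_j$ for some $L_j \subseteq K_p$, and so
$R_p \le Q \capa(K_p)$. Let
\begin{equation*}
M_p = \sum_{a_j \in K_p} m_j, \qquad
U_p(w) = \prod_{a_j \in K_p} \abs{w-a_j}^{m_j/M_p},
\end{equation*}
so that $\abs{U} = \prod_p U_p^{M_p}$. Choose $x_p \in \partial K_p$ at which
$U_p$ attains its maximum $\rho_p$ on $K_p$. The set $\{U_p \le \rho_p\}$
contains $K_p$ and has capacity $\rho_p$. Therefore
\begin{equation}\label{eqn:rho}
\rho_p \le R_p \le Q \rho_p.
\end{equation}
Finally, let $A_{pq} = \log U_q(x_p)$. Then $A_{pp} = \log\rho_p$ and
$\sum_q A_{pq} M_q = \log \mu$.

\begin{lemma}\label{lem:cluster}
The following hold for every cluster $K_p$.
\begin{enumerate}
\item If $q \ne p$, $a_j \in K_q$ and $\abs{w-x_p} \le 2R_p$, then
$\abs{w-a_j}$ and $U_q(w)$ lie between $\frac34 \abs{x_p-x_q}$ and
$\frac54 \abs{x_p-x_q}$.
\item If $w \in \partial K_p$, then $\abs{\log U_q(w) - A_{pq}} \le 1$ for all
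$q$, including $q=p$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part~1, $\abs{w-a_j}$ differs from $\abs{x_p-x_q}$ by at most
$2R_p+R_q \le 3\abs{x_p-x_q}/S$, and $U_q(w)$ is a geometric mean of such
distances. This also proves part~2 for $q \ne p$. For $q=p$ consider
\begin{equation*}
\chi(w) = \log \frac{(S+1)R_p}{U_p(w)} + \frac{1}{M_p} \log
\frac{\abs{U(w)}}{\mu}.
\end{equation*}
The singularities at the foci in $K_p$ cancel, so $\chi$ is harmonic on the
disk $\abs{w-x_p} \le SR_p$. By~\eqref{eqn:separation}, the boundary circle
contains no interior point of $L$. On this circle we thus have
$\abs{U} \ge \mu$ and $U_p \le (S+1)R_p$, and hence $\chi \ge 0$ on the disk.
For $w \in \partial K_p$ we have $\abs{U(w)}=\mu$ and $\abs{w-x_p} \le R_p$, so
Harnack's inequality gives
\begin{equation*}
0 \le \log \frac{\rho_p}{U_p(w)} = \chi(w)-\chi(x_p)
\le \frac{2\chi(x_p)}{S-1} \le \frac{2\log((S+1)Q)}{S-1} \le 1. \qedhere
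\end{equation*}
\end{proof}

We now define the sequence recursively. Suppose that $\alpha_1,\dots,\alpha_k$
have been chosen, where $k \ge 0$, and that $n_q(k)$ of them lie in $K_q$. Put
\begin{equation*}
V_p(k) = \sum_q A_{pq} \, n_q(k), \qquad V(k) = \max_p V_p(k).
\end{equation*}
\emph{Select a cluster $K_p$ with $V_p(k)=V(k)$, and let $\alpha_{k+1}$ be a
focus $a_j \in K_p$ for which $N_{k,j}/m_j$ is smallest.} Ties may be broken
arbitrarily.

The deviations $d_p(k) = n_p(k)-kM_p$ have sum zero. The function
\begin{equation*}
h_k(w) = \sum_q d_q(k) \log U_q(w)
\end{equation*}
is therefore harmonic on $\overline{\cL}$, including infinity. It satisfies
$h_k(x_p) = V_p(k)-k\log\mu$.

\begin{lemma}\label{lem:deviation}
For all $k \ge 0$ we have $\sum_p \abs{d_p(k)} \le 4N$ and
\begin{equation}\label{eqn:hk}
h_k \le V(k) - k\log\mu + 4N \quad \text{on } \overline{\cL}.
\end{equation}
\end{lemma}

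\begin{proof}
Suppose that $d_q(k) \le 2$ for all $q$, which is true for $k=0$. Then
$\sum_q \abs{d_q(k)} \le 4N$, and~\eqref{eqn:hk} follows from part~2 of
Lemma~\ref{lem:cluster} and the maximum principle. Let
$\alpha_{k+1} \in K_p$. The circle $\abs{w-x_p}=SR_p$ lies in $\overline{\cL}$,
and the mean of $h_k$ over it is
\begin{equation*}
h_k(x_p) + d_p(k) \log(SR_p/\rho_p)
= V(k)-k\log\mu + d_p(k)\log(SR_p/\rho_p).
\end{equation*}
Since $\log(SR_p/\rho_p) \ge 4N$, we get $d_p(k) \le 1$ from~\eqref{eqn:hk}.
Thus $d_p(k+1) \le 2$. All other deviations decrease, and the lemma follows by
induction.
\end{proof}

The next lemma is the central step. It says that if one term is taken away from
any cluster, the value on that cluster is not much below the maximum $V(k)$.
The error does not accumulate with $k$.

\begin{lemma}\label{lem:balance}
For all $k \ge 0$ and all $p$ we have $V_p(k+1)-A_{pp} \ge V(k)-2N^2$.
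\end{lemma}

\begin{proof}
Put $W_p = V_p(k+1)-A_{pp}$. Let $s_p$ be the largest $s \le k+1$ with
$\alpha_s \in K_p$, and let $s_p=0$ if there is none. If $s_p=k+1$, then
$W_p=V(k)$. As there are at most $N$ clusters, it suffices to find, for each
$p$ with $s_p \le k$, an index $q$ with $s_q>s_p$ and $W_q-W_p \le 2N$.

Write $s=s_p$ and $y_l = n_l(k+1)-n_l(s)$. These nonnegative integers do not
all vanish, but $y_p=0$. Choose $q \ne p$ that maximizes
$y_q/\abs{x_q-x_p}$. Then $y_q \ge 1$, so $s_q>s$. We have
\begin{equation*}
V_q(s)-V_p(s) \le A_{qp}-A_{pp}.
\end{equation*}
For $s \ge 1$ this is the inequality $V_q(s-1) \le V_p(s-1)$ from the selection
rule. For $s=0$ it holds because the right-hand side is positive. Adding the
contribution of $\alpha_{s+1},\dots,\alpha_{k+1}$, we obtain
\begin{equation*}
W_q-W_p \le (A_{qp}-A_{pq}) + (y_q-1)(A_{qq}-A_{pq})
+ \sum_{l \ne p,q} y_l (A_{ql}-A_{pl}).
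\end{equation*}
Here $A_{qp}-A_{pq} \le 1$ by Lemma~\ref{lem:cluster}, and
$A_{qq}-A_{pq} \le -\log S = -4N$ by~\eqref{eqn:separation}
and~\eqref{eqn:rho}. For $l \ne p,q$ the triangle inequality and
Lemma~\ref{lem:cluster} give
\begin{equation*}
A_{ql}-A_{pl} \le \max_{a_j \in K_l} \log\Big( 1 +
\frac{\abs{x_q-x_p}}{\abs{a_j-x_p}} \Big)
\le \frac{2\abs{x_q-x_p}}{\abs{x_l-x_p}}.
\end{equation*}
By the choice of $q$, each term of the sum is thus at most $2y_q$. Altogether,
$W_q-W_p \le 1-4N(y_q-1)+2(N-2)y_q \le 2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\lambda_p = \min_{a_j \in K_p} N_{k,j}/m_j$, and write
$N_{k,j} = \lambda_p m_j + \varepsilon_j$ for $a_j \in K_p$. If $a_j$ has been
chosen at all, then $(N_{k,j}-1)/m_j$ was the smallest quotient in its cluster
when it was last chosen. The quotients never decrease, so
$0 \le \varepsilon_j \le 1$ for all $j$. From
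\begin{equation*}
N_{k,j}-km_j = \varepsilon_j + \frac{m_j}{M_p} \Big( d_p(k) -
\sum_{a_l \in K_p} \varepsilon_l \Big), \quad a_j \in K_p,
\end{equation*}
and Lemma~\ref{lem:deviation} we get the first assertion. Moreover,
\begin{equation}\label{eqn:factor}
\abs{u_k(w)} = \abs{U(w)}^k \, e^{h_k(w)} \prod_q \prod_{a_j \in K_q}
\Big( \frac{\abs{w-a_j}}{U_q(w)} \Big)^{\varepsilon_j}.
\end{equation}
On $\partial L$ each quotient in~\eqref{eqn:factor} is at most $3Q$, by
Lemma~\ref{lem:cluster} and~\eqref{eqn:rho}. With~\eqref{eqn:hk} this gives
\begin{equation}\label{eqn:upper}
\norm{u_k}_L \le (3Q)^N e^{4N+V(k)}.
\end{equation}

Let $\Gamma_p$ be the circle $\abs{w-x_p}=2R_p$. On $\Gamma_p$ the distances to
the foci in $K_p$ lie in $[R_p,3R_p]$. Together with Lemma~\ref{lem:cluster},
this shows that there each quotient in~\eqref{eqn:factor} is at least $1/3$,
and that $\abs{\log U_q - A_{pq}} \le \log(3Q)$ for all $q$.
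By~\eqref{eqn:factor} and Lemma~\ref{lem:deviation} for the degree $k+1$,
\begin{equation*}
\abs{u_{k+1}} \ge 3^{-N} (3Q)^{-4N} (\abs{U}/\mu)^{k+1} e^{V_p(k+1)}
\quad \text{on } \Gamma_p.
\end{equation*}
The circles $\Gamma_p$ lie in $\cL$, are mutually exterior and together enclose
$L$. The function $(T_k \circ \psi)/u_{k+1}$ is analytic in $\cL$ and equals
$1/w+\cO(1/w^2)$ at infinity. Using~\eqref{eqn:BW}, then~\eqref{eqn:rho} and
Lemma~\ref{lem:balance}, we find
\begin{equation*}
\begin{split}
1 &= \sum_p \frac{1}{2\pi i} \int_{\Gamma_p} \frac{T_k(\psi(w))}{u_{k+1}(w)}\,dw
\le t_k(E) \, 3^N (3Q)^{4N} \sum_p 2R_p \, e^{-V_p(k+1)} \\
&\le t_k(E) \, N 3^N (3Q)^{4N+1} e^{2N^2-V(k)}.
\end{split}
\end{equation*}
Multiplying by~\eqref{eqn:upper} shows that $\norm{u_k}_L/t_k(E)$ is at most
$N 3^N (3Q)^{5N+1} e^{2N^2+4N}$. Since $\log(3Q) \le 4N^2-5$ for $N \ge 2$,
this is less than $e^{23N^3}$.
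\end{proof}

\section{On the norm of the Faber--Walsh polynomials}\label{sect:norm}

We now bound $\norm{b_k}_E$ by $\norm{u_k}_L$ for an arbitrary admissible
sequence. Fix $k \ge 1$, put $\delta_j = N_{k,j}-km_j$, and let $D \ge 1$
satisfy $\sum_j \abs{\delta_j} \le D$. The function
\begin{equation*}
H(w) = \frac{u_k(w)}{U(w)^k} = \prod_{j=1}^N (w-a_j)^{\delta_j}
\end{equation*}
is multivalued, but $\abs{H}$ and $\abs{H'}$ are single-valued. Its branches
are analytic at infinity, because $\sum_j \delta_j=0$. By the maximum
principle,
\begin{equation*}
\norm{H} := \max_{\overline{\cL}} \abs{H} = \mu^{-k} \norm{u_k}_L.
\end{equation*}
Let $\Lambda$ be the union of the horizontal lines through the foci, and let
$\gamma = \partial L \cup (\Lambda \cap \cL)$.

\begin{lemma}\label{lem:variation}
We have $\int_\gamma \abs{H'(w)} \, \abs{dw} \le c N^3 D \, 4^D \norm{H}$.
\end{lemma}

\begin{proof}
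Along a line that contains no focus, the derivative of $\log\abs{U}$ is a
rational function whose numerator has degree $2N-1$. By Rolle's theorem, the
line meets $\partial L$ at most $2N$ times. Projecting onto the two axes, we
see that the part of $\partial L$ in a disk of radius $r$ has length at most
$8Nr$. For $\gamma$ the corresponding bound is $10Nr$. Fix $l$ and write
$r=\abs{w-a_l}$. Summation over dyadic annuli gives, for all $r_*,\beta>0$,
\begin{equation}\label{eqn:dyadic}
\int_\gamma \min\Big\{ \frac{r}{r_*}, \frac{r_*}{r} \Big\}^{\beta} \,
\frac{\abs{dw}}{r} \le \frac{40N}{1-2^{-\beta}}
\le 60N \Big( 1+\frac{1}{\beta} \Big).
\end{equation}

Let $\gamma_l$ be the part of $\gamma$ on which $a_l$ is a nearest focus, and
let $r_j=\abs{a_j-a_l}$. On $\gamma_l$ we have $\abs{w-a_j} \ge r$ and
$\frac12 \le \abs{w-a_j}/\max\{r,r_j\} \le 2$. With
$J(r) = \prod_j \max\{r,r_j\}^{\delta_j}$ and
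$\Delta(r) = \sum_{r_j \le r} \delta_j$, it follows that on $\gamma_l$
\begin{equation*}
2^{-D} \le \frac{\abs{H(w)}}{J(r)} \le 2^D, \qquad
\frac{\abs{H'(w)}}{\abs{H(w)}} \le \frac{\abs{\Delta(r)}}{r} + \frac{2}{r}
\sum_{j \ne l} \abs{\delta_j} \min\Big\{ \frac{r}{r_j}, \frac{r_j}{r} \Big\}.
\end{equation*}
For the second inequality we replaced $1/(w-a_j)$ by $1/(w-a_l)$ in the
logarithmic derivative whenever $r_j \le r$, with error at most $r_j/r^2$.
By~\eqref{eqn:dyadic}, the sum contributes at most $240ND\norm{H}$ to
$\int_{\gamma_l} \abs{H'}\,\abs{dw}$.

The numbers $r_j$ divide $(0,\infty)$ into at most $N$ intervals, on each of
which $\Delta$ is constant and $J(r)=Br^\Delta$ with a constant $B>0$. Consider
an interval with $\Delta \ne 0$, and define $r_*$ by
$Br_*^\Delta = 2^D\norm{H}$. On the corresponding part of $\gamma_l$ we have
$J(r) \le 2^D \norm{H}$, that is, $(r/r_*)^\Delta \le 1$. Hence
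\begin{equation*}
\abs{H(w)} \le 4^D \norm{H} \min\{ r/r_*, r_*/r \}^{\abs{\Delta}}.
\end{equation*}
By~\eqref{eqn:dyadic}, the integral of $\abs{H}\abs{\Delta}/r$ over this part
is at most $60N(1+D)4^D\norm{H}$. It remains to sum over the intervals and
over $l$.
\end{proof}

Next we pass from $\gamma$ to rays in the $z$-plane. The theorem of Hayman and
Wu~\cite{HaymanWu} states that $\varphi^{-1}(\ell)$ has length at most $c$ for
every univalent function $\varphi$ on the unit disk $\D$ and every line $\ell$.
Since $\varphi$ may be composed with any automorphism of $\D$, arc length on
$\varphi^{-1}(\ell)$ is a Carleson measure with an absolute constant;
see~\cite[Chapters~II and~VI]{Garnett} and~\cite{GGJ1983}. This means that
\begin{equation}\label{eqn:HW}
\int_{\varphi^{-1}(\ell)} \abs{g} \, ds \le c \int_{\partial\D} \abs{g} \, ds
\quad \text{for all } g \text{ in the Hardy space } H^1(\D).
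\end{equation}
For $z \in E$ and a function $F$ on $\cL$ we put
\begin{equation*}
I_F(z,\vartheta) = \int_{\{r>0 \,:\, z+re^{i\vartheta} \in \cK\}}
\abs{(F \circ \Phi)'(z+re^{i\vartheta})} \, dr.
\end{equation*}

\begin{lemma}\label{lem:rays}
Let $F=H$ or $F(w)=1/(w-a_1)$, and let $z \in E$. Then
$I_F(z,\vartheta) \le c \int_\gamma \abs{F'} \, \abs{dw} < \infty$ for almost
every $\vartheta$.
\end{lemma}

\begin{proof}
The set $L \cup \Lambda \cup \{\infty\}$ is connected, so each component $G$ of
its complement is simply connected. It is bounded by finitely many analytic
arcs in $\gamma \cup \{\infty\}$. Let $\varphi_G$ map $\D$ conformally onto
$G$. A branch of $F \circ \varphi_G$ is continuous on $\overline{\D}$ and of
bounded variation on $\partial\D$. Its derivative thus belongs to $H^1(\D)$,
and the integral of the modulus of this derivative over $\partial\D$ is the
total variation~\cite[Chapter~3]{Duren}. By~\eqref{eqn:HW} for
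$\varphi = \psi \circ \varphi_G$, the part of the ray in $\psi(G)$ contributes
at most $c$ times this variation to $I_F(z,\vartheta)$. As every arc of
$\gamma$ has two sides, the variations add up to at most
$2\int_\gamma \abs{F'}\,\abs{dw}$. Finally, $\psi(\Lambda \cap \cL)$ has area
zero, so it meets almost every ray from $z$ in a null set.
\end{proof}

The following lemma replaces Pommerenke's representation of the Faber
polynomials by a double layer potential~\cite{Pommerenke1965}. For a single
convex set one has $H=1$ and $\nu(E)=1$, and it reduces to the classical bound
$2\mu^k$.

\begin{lemma}\label{lem:representation}
If $\nu(E)<\infty$, then for all $z \in E$
\begin{equation*}
\abs{b_k(z)} \le (4\nu(E)-2) \norm{u_k}_L + \frac{\mu^k}{\pi} \int_0^{2\pi}
I_H(z,\vartheta) \, d\vartheta.
\end{equation*}
\end{lemma}

\begin{proof}
On $\cK \cap \C$ let $f = u_k \circ \Phi$ and
$\widetilde{f} = f \cdot (\mu/\abs{U \circ \Phi})^{2k}$. Locally,
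$\widetilde{f}$ is the product of $\mu^{2k} H \circ \Phi$ and the complex
conjugate of $(U \circ \Phi)^{-k}$. Its Wirtinger derivative therefore
satisfies
\begin{equation}\label{eqn:wirtinger}
\abs{\partial \widetilde{f}} \le \mu^k \abs{(H \circ \Phi)'}.
\end{equation}
In polar coordinates $\zeta = z+re^{i\vartheta}$ we have, since $f$ is
analytic,
\begin{equation}\label{eqn:polar}
\frac{\partial}{\partial r} (f+\widetilde{f}) = \frac{1}{ir}
\frac{\partial}{\partial\vartheta} (f-\widetilde{f}) + 2e^{i\vartheta}
\partial\widetilde{f}.
\end{equation}
We integrate with respect to $dr\,d\vartheta$ over the part of $\cK$ where
$r<R$, with $R$ as in~\eqref{eqn:bk}. There all three terms are bounded by a
multiple of $\abs{\Phi'}$, which is integrable by Lemma~\ref{lem:rays} for
$F(w)=1/(w-a_1)$. So Fubini's theorem applies.

As $\zeta$ approaches $E$, the point $\Phi(\zeta)$ approaches $\partial L$, and
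$f-\widetilde{f}$ tends to zero. The first term on the right
of~\eqref{eqn:polar} thus integrates to zero over almost every circle. On
almost every ray, the left-hand side integrates to
$(f+\widetilde{f})(z+Re^{i\vartheta})$ plus $2\cN(z,\vartheta)-1$ boundary
terms at points of $E$, each of modulus at most $2\norm{u_k}_L$. The mean of
$f$ over the circle $r=R$ is $b_k(z)$, and
$\widetilde{f} = \cO(R^{-k})$ there. Divide by $2\pi$,
use~\eqref{eqn:wirtinger}, and let $R \to \infty$.
\end{proof}

We arrive at our main result.

\begin{theorem}\label{thm:main}
Let $\nu(E)<\infty$. For every admissible sequence, every $k \ge 1$ and every
$D \ge 1$ with $\sum_j \abs{N_{k,j}-km_j} \le D$ we have
\begin{equation}\label{eqn:transfer}
\norm{b_k}_E \le \big( 4\nu(E) + cN^3 D\,4^D \big) \norm{u_k}_L.
\end{equation}
For the sequence of Theorem~\ref{thm:order},
\begin{equation}\label{eqn:main}
t_k(E) \le \norm{b_k}_E \le \nu(E) \, e^{cN^3} \, t_k(E) \quad
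\text{for all } k \ge 1.
\end{equation}
In particular, if the components of $E$ are convex, then~\eqref{eqn:intro}
holds with $C_N = e^{cN^3}$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:variation}--\ref{lem:representation}
give~\eqref{eqn:transfer}. Taking $D=6N$ and applying Theorem~\ref{thm:order}
gives~\eqref{eqn:main}. For convex components, $\nu(E) \le N$.
\end{proof}

For convex components we have also obtained
$e^{-23N^3} \le t_k(E)/\norm{u_k}_L \le e^{cN}$. The foci, the exponents and
the capacity thus determine every $t_k(E)$ up to a factor that depends only on
$N$.

\section{Faber--Walsh polynomials on sets with two components}\label{sect:two}

For $N=2$ no clusters are needed, and the constants are much smaller. The
standard sequence, used in~\cite{SeteLiesen}, is given by
\begin{equation}\label{eqn:standard}
N_{k,1} = \lfloor km_1 \rfloor, \quad k \ge 1.
\end{equation}
Placing one term $a_1$ in front of it gives the admissible sequence with
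\begin{equation}\label{eqn:shifted}
N_{k,1} = \lfloor (k-1)m_1 \rfloor + 1, \quad k \ge 1.
\end{equation}

\subsection{Two arbitrary components}

\begin{theorem}\label{thm:two}
For $N=2$ and the sequence~\eqref{eqn:shifted} we have
$\norm{u_k}_L \le 4 \, t_k(E)$ for all $k \ge 1$.
\end{theorem}

\begin{proof}
We have $N_{k,j} \ge (k-1)m_j$ for $j=1,2$, so
$\lambda = \min_j N_{k,j}/m_j$ lies in $[k-1,k]$. With
$\varepsilon = k-\lambda \in [0,1]$ and one of the foci $a$, we can write
\begin{equation*}
\abs{u_k(w)} = \abs{U(w)}^\lambda \abs{w-a}^\varepsilon.
\end{equation*}
If $\varepsilon=0$, then $\norm{u_k}_L = \mu^k \le t_k(E)$. Let
$\varepsilon>0$. The function $F = (T_k \circ \psi)/u_k$ is analytic in $\cL$
with $F(\infty)=1$. Put
\begin{equation*}
v(w) = \log\abs{F(w)} + \varepsilon \log\abs{w-a}
= \log\abs{T_k(\psi(w))} - \lambda \log\abs{U(w)},
\end{equation*}
and take a noncritical value $\tau > \log(t_k(E)\mu^{-\lambda})$ of $v$. The
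closure of $\Omega = \{v>\tau\} \cup \{\infty\}$ lies in $\cL$, and $\Omega$ is
connected by the maximum principle. It is bounded by finitely many mutually
exterior analytic Jordan curves, and $(v-\tau)/\varepsilon$ is its Green's
function with pole at infinity. Its complement $X \supset L$ thus has capacity
$e^{\tau/\varepsilon}$.

The fluxes $\frac{1}{2\pi} \int \frac{\partial v}{\partial n} \, ds$ through
the boundary curves are positive and have sum $\varepsilon \le 1$. For a curve
that does not enclose $a$, the flux is the winding number of $F$ along the
curve, and hence at least $1$. Exactly one curve encloses $a$, so there can be
no other. Thus $X$ is a continuum, and
\begin{equation*}
\norm{u_k}_L \le \mu^\lambda (\diam X)^\varepsilon
\le 4^\varepsilon \mu^\lambda e^\tau.
\end{equation*}
Now let $\tau$ decrease to $\log(t_k(E)\mu^{-\lambda})$.
\end{proof}

By~\eqref{eqn:transfer} with $D=2$, the sequence~\eqref{eqn:shifted}
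satisfies~\eqref{eqn:intro} with an absolute constant for any two convex
components.

\subsection{Two real intervals}

For intervals, a convexity argument can take the place of the Hayman--Wu
theorem.

\begin{theorem}\label{thm:intervals}
Let $E$ consist of two disjoint compact real intervals of positive length. For
the sequence~\eqref{eqn:shifted} and all $k \ge 1$ we have
\begin{equation*}
\norm{b_k}_E \le (4+2\pi) \norm{u_k}_L < 42 \, t_k(E).
\end{equation*}
\end{theorem}

\begin{proof}
By uniqueness, $\Phi$ commutes with complex conjugation. So the foci are real,
and $\Phi$ maps the upper half-plane onto the upper half $\cL_+$ of $\cL$. We
have $H=\xi^\delta$, where $\xi=(w-a_1)/(w-a_2)$ and
$\abs{\delta} = \abs{N_{k,1}-km_1} < 1$. Let $h$ be a branch of $H \circ \Phi$
in the upper half-plane. By reflection, $h'$ is continuous up to $\R$, apart
from inverse square root singularities at the endpoints of $E$, and
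$h'(\zeta)=\cO(\zeta^{-2})$ at infinity. For $z \in E$, the function
$\abs{(\zeta-z)h'(\zeta)}$ is therefore bounded by the Poisson integral of its
boundary values. Passing to the variable $\log(\zeta-z)$ and integrating along
horizontal lines gives
\begin{equation*}
I_H(z,\vartheta) \le \Big(1-\frac{\vartheta}{\pi}\Big) \int_z^\infty \abs{h'}
\, dx + \frac{\vartheta}{\pi} \int_{-\infty}^z \abs{h'} \, dx,
\quad 0<\vartheta<\pi.
\end{equation*}
By symmetry and Lemma~\ref{lem:representation} with $\nu(E)=1$,
\begin{equation}\label{eqn:real}
\abs{b_k(z)} \le 2\norm{u_k}_L + \mu^k \int_\R \abs{h'} \, dx
= 2\norm{u_k}_L + \mu^k \int_{\partial\cL_+} \abs{dH}.
\end{equation}

In the coordinates $\varrho=\abs{\xi}$ and $\phi = \abs{\arg\xi} \in (0,\pi)$,
the domain $\cL_+$ is given by
\begin{equation*}
1 - 2\varrho\cos\phi - \mu^{-2}\abs{a_1-a_2}^2 \varrho^{2m_1} + \varrho^2 < 0.
\end{equation*}
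The left-hand side increases with $\phi$, so each value of $\varrho$ is taken
at most twice on $\partial\cL_+$. For fixed $\phi$ it has at most two positive
zeros $\varrho$, by Descartes' rule of signs for real exponents. So each value
$\phi \in (0,\pi)$ is also taken at most twice. Hence $\abs{H}$ has total
variation at most $2\norm{H}$ on $\partial\cL_+$, and $\arg H$ has total
variation at most $2\pi\abs{\delta}$. The last integral in~\eqref{eqn:real} is
thus at most $(2+2\pi)\norm{H}$, which proves the first inequality. The second
follows from Theorem~\ref{thm:two}, since $16+8\pi<42$.
\end{proof}

\section{Lemniscatic examples}\label{sect:examples}

In all examples we take $E=L$. Then $\Phi$ is the identity and $b_k=u_k$.

\subsection{Sequences without a uniform bound}

For fixed foci and exponents and small $\mu$, the set $\{\abs{U} \le \mu\}$ has
$N$ components. The one containing $a_j$ is the image of a disk of radius
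$\mu^{1/m_j}$ under a fixed conformal map, the local inverse of $U^{1/m_j}$. It
is therefore convex for small $\mu$.

The standard sequence~\eqref{eqn:standard} does not
satisfy~\eqref{eqn:intro}, however the foci are numbered. To see this, let
\begin{equation*}
E = \{ w : \abs{w}^{3/5} \abs{w-1}^{2/5} \le \mu \}, \quad \mu \to 0.
\end{equation*}
The components are asymptotically disks of radii $\mu^{5/3}$ and $\mu^{5/2}$
about $0$ and $1$. If $a_1=0$, then $b_3(w)=w(w-1)^2$ has norm of order
$\mu^{5/3}$, whereas $w^2(w-1)$ has norm of order $\mu^{5/2}$. If $a_1=1$, then
$b_2(w)=w^2$ has norm at least $1$, whereas $w(w-1)$ has norm of order
$\mu^{5/3}$. In both cases the quotient is unbounded as $\mu \to 0$. Since
$w^3(w-1)^2$ has constant modulus on $\partial E$, the same loss recurs in
every fifth degree.

For $N \ge 3$, no rule that uses only the exponents, as~\eqref{eqn:shifted}
does, can satisfy~\eqref{eqn:intro}. Indeed, fix the exponents, and let $l$ be
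an index that the rule does not select in its first two steps. Put $a_l=1$ and
place the other foci in $[0,\eta]$, where $\eta>0$ is small. Then
$\norm{b_2}_E \ge (1-\eta)^2$, while $w(w-1)$ has norm at most $2\eta$ for
small $\mu$.

\subsection{Lower bounds for all sequences}

The dependence on $N$ in Theorem~\ref{thm:main} cannot be removed, even if the
sequence is allowed to depend on the degree.

\begin{proposition}\label{prop:lower}
Let $N \ge 2$ and $C<2^{N-1}$. There are a set $E$ with $N$ convex components
and a degree $k$ such that $\norm{b_k}_E > C\,t_k(E)$ for every admissible
sequence. For $N=2$ the same is true for every $C<1+\sqrt2$.
\end{proposition}

\begin{proof}
Take $a_1=0$ and $1<a_2<\dots<a_N$ with $C a_2 \cdots a_N < 2^{N-1}$, and let
$Y = \overline{\D} \cup \{a_2,\dots,a_N\}$. Let $d \in (0,1]$ be a lower bound
for the distances between the $a_j$. Consider a product
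$u(w)=\prod_j (w-a_j)^{k_j}$ of degree $k$. If $k_2+\dots+k_N \ge N-1$, then
$\abs{u(-1)} \ge 2^{N-1}$. Otherwise $k_j=0$ for some $j \ge 2$, and
$\abs{u(a_j)} \ge a_2^{k-N+2} d^{N-2}$. For large $k$, all these products thus
satisfy $\norm{u}_Y \ge 2^{N-1}$.

Let $g$ be the Taylor polynomial of degree $k-N+1$ of
$\prod_{j \ge 2} (1-x/a_j)^{-1}$ at $x=0$. The monic polynomial
\begin{equation*}
P(w) = w^{k-N+1} g(1/w) \prod_{j=2}^N (w-a_j)
\end{equation*}
has degree $k$ and vanishes at $a_2,\dots,a_N$. On the unit circle, $\abs{P}$
tends uniformly to $a_2 \cdots a_N$ as $k \to \infty$. We can therefore fix $k$
such that $\norm{u}_Y > C\norm{P}_Y$ for all the finitely many products $u$.

Now let $m_2=\dots=m_N=\eta$, $m_1=1-(N-1)\eta$ and $E=\{\abs{U} \le 1\}$. As
$\eta \to 0$, we have $\abs{U(w)/w} \to 1$ uniformly away from the foci. So $E$
tends to $Y$ in the Hausdorff metric, and it has $N$ components for small
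$\eta$. To see that they are convex, note that a branch of $U^{1/m_1}$, times a
unimodular constant, tends to the identity near $\overline{\D}$. For $j \ge 2$
the same holds for $\zeta \mapsto U(a_j+\sigma_j\zeta)^{1/\eta}$, where
$\sigma_j = \prod_{l \ne j} \abs{a_j-a_l}^{-m_l/\eta}$, because
$\sigma_j/\eta \to 0$. After rescaling, the boundary of each component thus
tends to the unit circle in $C^2$. For small $\eta$ the components are convex
and $\norm{u}_E > C\norm{P}_E$ for all $u$, which proves the first assertion.

For the second, let $E=\{ w : \abs{w^2-1} \le \mu^2 \}$ with $\mu<1$. Its
components are the images of the disk $\abs{\zeta} \le \mu^2$ under the convex
maps $\pm\sqrt{1+\zeta}$. Evaluation at $\pm\sqrt{1+\mu^2}$ gives
\begin{equation*}
\norm{b_{2n+1}}_E \ge \mu^{2n} \big( 1+\sqrt{1+\mu^2} \big)
\end{equation*}
for every sequence. Let $g$ be the Taylor polynomial of degree $n$ of
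$(1+x)^{-1/2}$, and put $P(w) = w\,\zeta^n g(\mu^4/\zeta)$ with $\zeta=w^2-1$.
This polynomial is monic of degree $2n+1$. On $\partial E$ we have
$\mu^4/\zeta=\overline{\zeta}$ and $\abs{w}=\abs{1+\zeta}^{1/2}$, so
$\norm{P}_E = (1+o(1))\mu^{2n}$ as $n \to \infty$. It remains to take $\mu$
close to $1$ and then $n$ large.
\end{proof}

\end{document}
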